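\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Quantum query advantage and a query--space tradeoff\\ for oblique eigenprojection}
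\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a normal matrix with a gap $\delta$ at the unit circle, the projection onto the inner eigenvalues can be applied with $\widetilde O(1/\delta)$ queries, either by a quantum circuit with a few ancilla qubits or by a classical Krylov method. Dalzell and Su recently reached the same quantum query count for the oblique eigenprojection $\Pi$ of a non-normal matrix $A$, using a Fourier register of about $\log_2(1/\delta)$ qubits. We show that this count can be matched neither classically nor with a substantially smaller register.

Our results hold at a small constant accuracy. They concern matrices of bounded norm and unrestricted dimension whose inner powers and outer inverse powers decay as $M\ee^{-\delta j}$, where $M$ is a large constant times $\log^2(1/\delta)$. Computing the vector $\Pi b$ takes $\widetilde\Theta(\delta^{-2})$ classical products with $A$ and $A^\dagger$, even with randomness and adaptivity. Block encoding $\Pi$ with $s$ workspace qubits and a suitable polylogarithmic normalization factor takes $\widetilde\Theta(\delta^{-1}+2^{-s}\delta^{-2})$ queries, for every $s$ above an absolute constant. The lower bounds persist for large constant $M$, with an exponent that tends to $2$ as $M$ grows.

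The main tool is a noncommutative version of the inequality that limits the overhang of a stack of blocks, applied to a L\'evy walk. For polylogarithmic $M$, the quadratic separation extends to the matrix sign function and to algebraic Riccati equations with indefinite coefficients.
\end{abstract}

\newpage
\tableofcontents
\newpage

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Quantum algorithms for functions of a Hermitian matrix are governed by polynomial approximation. A bounded polynomial of degree $d$ can be applied with $O(d)$ queries to a block encoding and a constant number of extra qubits~\cite{GSLW}, and this yields nearly optimal ground state projection~\cite{LT}. A classical computer applies the same polynomial to a vector with $d$ matrix--vector products. The quantum gain therefore lies in the cost of one query, and the number of queries is the same. General linear systems behave in this way too: both query counts are linear in the condition number~\cite{GSLW,DEM}.

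Oblique eigenprojection is a natural place to look for different behavior, because no polynomial in $A$ need approximate the projector $\Pi$. One approximates $\Pi$ instead by a sum of resolvents along a contour, both classically~\cite{SS} and on a quantum computer~\cite{RZL}. Dalzell and Su~\cite{DS} showed that a two-sided preconditioning of this sum block encodes $\Pi$ with a nearly optimal normalization factor and $\widetilde O(1/\delta)$ queries, for well-conditioned inputs with gap $\delta$. Their circuit inverts about $1/\delta$ shifted matrices in superposition, indexed by a Fourier register. Solving these systems one after another would take about $1/\delta^2$ queries. Is the superposition necessary, or is there a Krylov method, or a signal processing circuit with a few ancillas, that does as well?

Existing lower bounds do not decide this. The recent bounds for linear systems and matrix functions in the matrix--vector model~\cite{Chewi,DEM,CEMMU} rest on polynomial degree. They cannot go beyond $\widetilde O(1/\delta)$ here, since $\Pi$ is close to a polynomial of that degree in the two noncommuting variables $A$ and $A^\dagger$. Ancilla lower bounds are known for products of block encodings~\cite{VG}, for sums of many terms~\cite{ZS}, and for exact degree-preserving circuits in several reflections~\cite{FR}. Those results concern a prescribed expression in many oracles, whereas an eigenprojection algorithm has one oracle and may approximate $\Pi$ in any way.

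In this work, we show that the superposition is necessary. We measure conditioning by the constant $M$ in the decay bound $M\ee^{-\delta j}$ for the powers of $A$ inside the unit circle and its inverse powers outside. In these terms the algorithm of~\cite{DS} uses $\widetilde O(M/\delta)$ queries at normalization $O(M)$. For $0<\beta\le 1/4$ and $M\ge C/\beta^2$, where $C$ is an absolute constant, we prove that any classical algorithm needs
\begin{equation}
\label{eq:intro-classical}
\Omega\!\left(\frac{\beta M}{\delta^{2-2\beta}\log(1/\delta)}\right)
\end{equation}
products with $A$ and $A^\dagger$ to compute $\Pi b$ to a small constant accuracy (Theorem~\ref{thm:classical}). For constant $M$ the exponent can thus be made arbitrarily close to $2$. For $M\ge C\log^2(1/\delta)$ the classical complexity is $\widetilde\Theta(M/\delta^2)$. So the quantum algorithm uses polynomially fewer queries than any classical one, although the classical computer may store whole vectors and process them at no cost.

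We also determine how this advantage depends on quantum memory. Take $M=C\log^2(1/\delta)$, a small constant accuracy, and a sufficiently large polylogarithmic normalization factor. For every $s$ above an absolute constant, the optimal number of queries with $s$ workspace qubits is
\begin{equation}
\label{eq:intro-tradeoff}
\widetilde\Theta\!\left(\frac1\delta+\frac{1}{2^s\delta^2}\right)
\end{equation}
(Theorem~\ref{thm:tradeoff}). Up to logarithmic factors, each qubit halves the query count until the Fourier register fits. The lower bound allows arbitrary gates on all qubits. It shows that the register of~\cite{DS} has optimal size up to an additive $O(\log\log(1/\delta))$, and that no constant-ancilla form of quantum signal processing can be query optimal for this problem. The upper bound is a new algorithm.

Our main technical contribution is a lower bound that counts the vectors an algorithm must generate and is not limited by their degree. We encode a random walk in the resolvent of $A$ and show that every algorithm plays a mass-moving game with positive semidefinite matrices. The scalar version of this game was analyzed by Paterson, Peres, Thorup, Winkler, and Zwick~\cite{PPTWZ} to bound the overhang of a stack of blocks. We extend their potential argument to matrices, and we find a walk for which the game is hard while $A$ stays well conditioned.

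We give three applications: to the matrix sign function and to Riccati equations with indefinite coefficients, both for polylogarithmic $M$, and to families of shifted linear systems. All our lower bounds count the total number of queries, concern vector or operator output, and use matrices whose dimension is at least exponential in $1/\delta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Resolvent sum and its two access models}
\label{sec:models}

Let $A$ have no eigenvalue on the unit circle, and let $\Pi$ be its Riesz projector for the unit disk. Write $A_{\mathrm{out}}$ for the restriction of $A$ to the kernel of $\Pi$. On the circle we have the expansion~\cite[Appendix B.2]{DS}
\begin{equation}
\label{eq:laurent}
(I-z^{-1}A)^{-1}=\sum_{t\in\mathbb Z}C_tz^{-t},\qquad
C_t=\begin{cases}A^t\Pi,&t\ge0,\\-A_{\mathrm{out}}^{t}(I-\Pi),&t<0.\end{cases}
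\end{equation}
For $M\ge1$ and $0<\delta\le1/2$, let $\cD(M,\delta)$ be the class of such matrices, of any dimension, with
\begin{equation}
\label{eq:class}
\norm A\le10,\qquad \norm{C_t}\le M\ee^{-\delta\abs t}\quad(t\in\mathbb Z).
\end{equation}
This is the usual condition of exponential dichotomy, and it includes $\norm\Pi\le M$. The decay follows from the spectral-set hypothesis of~\cite{DS}. Conversely, it implies that hypothesis with constant $O(M^3\log(1/\delta))$ and gap $\Theta(\delta)$ (Lemma~\ref{lem:spectral}). Our hard instances therefore lie within the setting of~\cite{DS}.

A \emph{classical algorithm} is given a unit vector $b$. In each query it chooses a vector $v$ and receives $Av$ or $A^\dagger v$ exactly. It may use randomness and arbitrary measurable computation between queries, and it outputs a vector $\hat x$.

A \emph{quantum algorithm} is a circuit that calls a block encoding $O_A$ of $A/20$, its inverse, and their controlled versions. Between calls it applies arbitrary input-independent unitaries. Its \emph{workspace} is the number of qubits beyond those of one register for $O_A$. It block encodes $\Pi$ with normalization factor $\alpha_\Pi\ge1$ and accuracy $\varepsilon$ if $\alpha_\Pi$ times its top-left block is within $\varepsilon$ of $\Pi$, for every valid $O_A$.

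In both models the algorithm may depend on the dimension, and its cost is the supremum over all dimensions. Tildes hide factors polylogarithmic in $M/(\delta\varepsilon)$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

The upper bounds in both models start from
\begin{equation}
\label{eq:trapezoid}
\Pi\approx\frac1n\sum_{j=0}^{n-1}(I-\omega_n^{-j}A)^{-1},\qquad \omega_n=\ee^{2\pi\ii/n},\qquad n=\widetilde O(1/\delta).
\end{equation}
Each shifted matrix has condition number $O(M/\delta)$. Inverting them separately costs $\widetilde O(M/\delta^2)$ classical queries, and inverting them in superposition costs $\widetilde O(M/\delta)$ quantum queries. Appendix~\ref{app:upper} records these facts.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Classical lower bound from a L\'evy walk}
\label{sec:lower}

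Let $\cF$ be the Hilbert space whose orthonormal basis consists of the finite words over a finite alphabet, including the empty word $\ket\varnothing$. Let $L_a$ prepend the letter $a$. These operators are isometries with mutually orthogonal ranges. We call a subspace $W\subset\cF$ \emph{sequential} if there is a chain
\begin{equation}
\label{eq:flag}
0=W_0\subset W_1\subset\dots\subset W_d=W,\qquad \dim W_k=k,\qquad L_a^\dagger W_k\subseteq W_{k-1}\quad\text{for all }a,k.
\end{equation}
Such a space is spanned by the nodes of a noncommutative branching program~\cite{Nisan}, here with no homogeneity requirement. Our hard matrix is an affine function of the $L_a$, hidden in a random basis. We show that $m$ queries reach only a sequential subspace of dimension $O(m\log(1/\delta))$. It then suffices to make $\Pi b$ contain a vector that is far from all small sequential subspaces.

We obtain that vector from a random walk on the index $t$ in~\eqref{eq:laurent}. Each transition of the walk is a letter, and a block of $C_t$ creates the superposition of all trajectories with displacement $t$. The choice of walk must meet two demands. The norm of $C_t$ grows with the number of visits to $t$, so the walk should seldom return. The walk should also have no preferred direction, since a walk that always moves right can be computed in one sweep.

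A L\'evy walk~\cite{ZDK} meets both demands. The walker repeatedly chooses a direction and runs at unit speed for about $2^l$ steps, where the scale $2^l\lesssim1/\delta$ has probability proportional to $2^{-(1-2\beta)l}$. For small $\beta$ it completes nearly $1/\delta$ runs within a window of length $1/\delta$, while visiting each point only a few times.

Let $\psi_t\in\cF$ be the superposition of trajectories that rest at $t$ between runs. Given a chain~\eqref{eq:flag}, let $H_k$ be the Gram matrix of the components of the $\psi_t$ orthogonal to $W_k$. Let $\Phi$ translate a matrix by one random run. The chain condition gives
\begin{equation}
\label{eq:game}
\Phi(H_{k-1})\preceq H_k\preceq H_{k-1},\qquad \operatorname{rank}(H_{k-1}-H_k)\le1.
\end{equation}
We regard $H_k-\Phi(H_k)$ as a distribution of mass. Each step removes one rank-one piece and spreads it by $\Phi$. Because the walk is symmetric, the energy $\tr(H_k(H_k-\Phi(H_k)))$ falls by at least the square of the mass moved. The initial energy is small, so moving enough mass takes nearly $1/\delta^2$ steps. The full proof is in Appendix~\ref{app:lower}.

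%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Oblique eigenprojection with limited workspace}
\label{sec:space}

If the oracle has one ancilla qubit, the state of a circuit with $s$ workspace qubits is a list of $2^{s+1}$ vectors in the space on which $A$ acts. A classical algorithm can follow this list through each quantum query with $\widetilde O(2^s)$ products. The term $2^{-s}\delta^{-2}$ in the lower bound~\eqref{eq:intro-tradeoff} thus follows from~\eqref{eq:intro-classical}.

For the matching algorithm, we divide the nodes in~\eqref{eq:trapezoid} into residue classes and set
\begin{equation}
\label{eq:partial}
X_{k,r}=\frac1n\sum_{\substack{0\le j<n\\ j\equiv r\ (\mathrm{mod}\ k)}}(I-\omega_n^{-j}A)^{-1},\qquad 0\le r<k,
\end{equation}
where $k\le n$ are powers of two. Two-sided preconditioning block encodes one class at normalization $O(M)$ with a register of $\log_2(n/k)$ qubits. Adding the $k$ classes by a linear combination of unitaries would bring back the missing $\log_2k$ qubits and multiply the normalization factor by $k$.

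We instead place each $X_{k,r}$ in the off-diagonal block of a Hamiltonian, a representation used for matrix arithmetic in~\cite{KS}, and evolve briefly under each Hamiltonian in turn. The triangle inequality would only permit an evolution time of order $1/k$. However, Parseval's identity gives
\begin{equation}
\label{eq:square}
\norm{\sum_rX_{k,r}^\dagger X_{k,r}}\le16M^2,\qquad \norm{\sum_rX_{k,r}X_{k,r}^\dagger}\le16M^2
\end{equation}
for every $k$. When the classes are taken in the order of the fast Fourier transform, this bound applies at every level of the recursion, and the error grows only as $\log k$. One pass over the classes then suffices. Appendix~\ref{app:space} gives the analysis.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}
\label{sec:applications}

The classical bound carries over to three related problems. Precise statements and proofs are in Appendix~\ref{app:applications}.

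\subsection{Matrix sign function}

Let $\Pi_-$ and $\Pi_+$ be the eigenprojections of a matrix $B$ for the left and right half-planes, so that $\sign(B)=\Pi_+-\Pi_-$. Let $\mathcal C(M,\delta)$ be the class of matrices without purely imaginary eigenvalues that satisfy
\begin{equation}
\norm B\le1,\qquad \norm{\ee^{tB}\Pi_-}\le M\ee^{-\delta t},\qquad \norm{\ee^{-tB}\Pi_+}\le M\ee^{-\delta t}\qquad(t\ge0).
\end{equation}
A direct Cayley transform of our instance would have a large norm, because the resolvent is large all around the circle. We first switch off the walk in a narrow band around $z=-1$. For a suitable polylogarithmic $M$, we then find that computing $\sign(B)b$ to a small constant accuracy takes $\widetilde\Theta(\delta^{-2})$ classical queries, while $\widetilde O(\delta^{-1})$ quantum queries block encode $\sign(B)$.

\subsection{Continuous-time algebraic Riccati equations}

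The Riccati solver of~\cite{DS} treats $XQX-XP-P^\dagger X-R=0$ with Hermitian $Q$ and $R$ at a cost nearly linear in the inverse gap. The sign function is the solution of one such equation, in which $Q$ and $R$ are indefinite. Applying the stabilizing solution to a vector therefore takes $\widetilde\Omega(\delta^{-2})$ classical queries, even when $M$ and $\norm X$ are polylogarithmic.

\subsection{Shifted linear systems}

For Hermitian $A$, multishift Krylov methods solve many systems $(z_jI-A)x_j=b$ with about as many products as the hardest one requires~\cite{Jeg}. For general matrices no such saving is possible in the worst case. Solving $k\le\kappa$ shifted systems of condition number at most $\kappa$ to residual $\kappa^{-2}$ takes $k\kappa/\polylog\kappa$ products. This is a direct-sum counterpart of the single-system bound of~\cite{DEM}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
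\section{Discussion}
\label{sec:discussion}

We have shown that well-conditioned oblique eigenprojection separates quantum queries from classical matrix--vector products by a nearly quadratic factor, and we have found the workspace that this advantage requires. Non-normality is essential for both conclusions. For normal $A$, the projector $\Pi$ is a threshold function of $A^\dagger A$, and a single polynomial serves in both models.

The separation concerns the output vector, or the corresponding quantum state. We do not prove a classical lower bound for estimating one scalar such as $b^\dagger\Pi b$. Nor is there a separation in parallel depth, since the classical shifted solves can run side by side.

Several questions remain. Our instances satisfy the general spectral-set hypothesis of~\cite{DS}, but we do not know whether the bound survives under the more special assumptions of a well-conditioned eigenbasis or separated numerical ranges. For a fixed constant $M$, the exact exponent of $1/\delta$ is open. It would also be interesting to find hard instances of polynomial dimension, and to decide whether Riccati equations with semidefinite coefficients are equally hard.

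%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\newpage
\appendix
\section{Upper bounds from the resolvent sum}
\label{app:upper}

This appendix supports Section~\ref{sec:models}. We use two standard operations from~\cite{GSLW}, each with $O(1)$ extra qubits. First, given a block encoding of a matrix $G$ at normalization $O(1)$ with $\norm{G^{-1}}\le\kappa$, one can block encode $G^{-1}/(2\kappa)$ to error $\varepsilon'$ with $O(\kappa\log(\kappa/\varepsilon'))$ uses. Second, given a block encoding of a Hermitian $H$ with $\norm H\le 1$, one can block encode $\ee^{\ii tH}$ for $\abs t\le1$ to error $\varepsilon'$ with $O(\log(1/\varepsilon'))$ uses.

\subsection{Partial resolvent sums}

\begin{lemma}[Partial sums]
\label{lem:partial}
Let $A\in\cD(M,\delta)$, and let $k\le n$ be powers of two with $n\ge1/\delta$. The sums~\eqref{eq:partial} have the following properties.
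\begin{enumerate}
\item $\norm{X_{1,0}-\Pi}\le4M\ee^{-\delta n}$.
\item The bounds~\eqref{eq:square} hold.
\item $X_{k,r}/(32M)$ can be block encoded to error $\varepsilon'$ with $O(Mn\log(Mn/\varepsilon'))$ queries and workspace $\log_2(n/k)+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_t=\sum_{y\in\mathbb Z}C_{t+yn}$, so that $\norm{S_t}\le2M/(1-\ee^{-\delta n})\le4M$. Substituting~\eqref{eq:laurent} into~\eqref{eq:partial} gives
\[
X_{k,r}=\frac1k\sum_{y=0}^{k-1}\omega_k^{-ry}S_{yn/k}.
\]
Part 1 follows from $X_{1,0}-\Pi=\sum_{y\ne0}C_{yn}$. Part 2 follows from $\sum_rX_{k,r}^\dagger X_{k,r}=\frac1k\sum_yS_{yn/k}^\dagger S_{yn/k}$ and the same identity for the adjoints.

Part 3 is the construction of~\cite[Appendix B.3]{DS}, applied to $A'=\omega_n^{-r}A$ with $n'=n/k$ nodes. One conjugates $\bigoplus_j(I-\omega_{n'}^{-j}A')$ by the Fourier transform and multiplies on both sides by $\diag(1/\sqrt{n'},1,\dots,1)$. The result is block encoded with one query at normalization $O(1)$. It is shown there that its inverse has top-left block $n'S_0'$ and norm at most
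\[
3n'\max_t\norm{S'_t}+\max_{\abs z=1}\norm{(I-z^{-1}A')^{-1}},
\]
where $S'_t$ is defined as $S_t$ is, with $A'$ and $n'$ in place of $A$ and $n$. Here $n'S'_0=nX_{k,r}$. Also $\norm{S'_t}\le2M/(1-\ee^{-\delta n'})\le4Mk$, and the resolvent has norm at most $4M/\delta\le4Mn$. So the inverse has norm at most $16Mn$, and inversion gives the claim.
\end{proof}

\begin{proposition}[Known upper bounds]
\label{prop:upper}
Let $0<\varepsilon\le1/2$. On $\cD(M,\delta)$, a classical algorithm computes $\Pi b$ to error $\varepsilon$ with $O(M\delta^{-2}\log^2\frac M{\delta\varepsilon})$ queries. A quantum algorithm block encodes $\Pi$ with normalization factor $O(M)$ and accuracy $\varepsilon$, using $O(M\delta^{-1}\log^2\frac M{\delta\varepsilon})$ queries and workspace $\log_2(\delta^{-1}\log\frac M\varepsilon)+O(1)$.
\end{proposition}

\begin{proof}
Let $n$ be the least power of two that is at least $\delta^{-1}\log(8M/\varepsilon)$. Classically, solve each of the $n$ systems by conjugate gradients on the normal equations, with $O(\frac M\delta\log\frac M{\delta\varepsilon})$ products each. The quantum statement is Lemma~\ref{lem:partial} with $k=1$.
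\end{proof}

\subsection{Spectral sets}

The next estimate is a standard logarithmic bound for power-bounded operators; compare~\cite{Peller}. It applies to $A$ on the image of $\Pi$ and to $A_{\mathrm{out}}^{-1}$.

\begin{lemma}[Decay gives a spectral set]
\label{lem:spectral}
If $\norm{G^j}\le M\ee^{-\delta j}$ for all $j\ge0$, then every $g$ analytic near the disk $\abs z\le\ee^{-\delta/2}$ satisfies
\[
\norm{g(G)}\le CM^3\log(1/\delta)\max_{\abs z\le\ee^{-\delta/2}}\abs{g(z)}.
\]
\end{lemma}

\begin{proof}
After rescaling, $\norm{G^j}\le M\ee^{-\delta j/2}$ and $\abs g\le1$ on the unit disk. For $0\le x\le1$ we have $g'(xG)=\frac1{2\pi\ii}\oint g(z)(z-xG)^{-2}\,\dd z$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\norm{g'(xG)}\le\sum_{j\ge0}x^{2j}\norm{G^j}^2\le\frac{M^2}{1-x^2\ee^{-\delta}}.
\]
Now use $g(G)=g(0)I+\int_0^1Gg'(xG)\,\dd x$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
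\section{Proof of the classical lower bound}
\label{app:lower}

Here we carry out the argument outlined in Section~\ref{sec:lower}.

\subsection{Reduction to sequential subspaces}

Let $\cF_Y\subset\cF$ be spanned by the words of length at most $Y$. On $\cF_Y$, the symbol $L_a$ denotes the compression, which sends words of length $Y$ to zero. Hiding an instance in a random basis is a familiar step~\cite{Chewi,DEM}. We need a version that keeps track of the number of vectors generated.

\begin{lemma}[Adaptive algorithms]
\label{lem:reduction}
Let $\cX$ be finite dimensional, and let
\begin{equation}
\label{eq:affine}
A_*=D_\varnothing\otimes I+\sum_aD_a\otimes L_a\quad\text{on }\cX\otimes\cF_Y,
\end{equation}
where the ranges of all the $D_a$ lie in one subspace of dimension $q$. Let $b_*\in\cX\otimes\ket\varnothing$ be a unit vector, let $m<Y$, and let $N\ge20(m+1)\dim(\cX\otimes\cF_Y)$. For a Haar random unitary $U$, put
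\[
A=U(A_*\otimes I_N)U^\dagger,\qquad b=U(b_*\otimes\ket1).
\]
Let $\hat x$ be the output of a classical algorithm with $m$ queries. With probability at least $0.9$, there is a sequential subspace $W$ of dimension at most $qm+1$ such that
\begin{equation}
\label{eq:reduction}
\dist(\phi,\cX\otimes W)\le2\dist\bigl(U(\phi\otimes\ket1),\mathbb C\hat x\bigr)\qquad\text{for all }\phi\in\cX\otimes\cF_Y.
\end{equation}
\end{lemma}

\begin{proof}
Fix the randomness of the algorithm. Denote its query vectors by $v_1,\dots,v_m$, and put $v_{m+1}=\hat x$. To answer query $k$, first reveal $U^\dagger v_k$, then apply $A_*\otimes I$ or its adjoint, and then reveal the image of the result under $U$. Let $\mathcal K_k$ be the span of the preimages under $U$ of $b$ and of the first $k$ queries and answers.

Each revelation evaluates $U$ or $U^\dagger$ at a vector determined by the earlier ones. So, conditioned on the first $k$ rounds, $U$ is known on $\mathcal K_k$ and is Haar distributed between the two orthogonal complements. The component of $U^\dagger v_{k+1}$ orthogonal to $\mathcal K_k$ is therefore zero or has a uniformly random direction. In the second case, give it an independent length and add an independent Gaussian vector in $\mathcal K_k$, so as to obtain a standard complex Gaussian vector $g_{k+1}$. In the first case, draw $g_{k+1}$ afresh. This produces independent standard Gaussian vectors $g_1,\dots,g_{m+1}$ with
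\begin{equation}
\label{eq:fresh}
U^\dagger v_{k+1}\in\mathcal K_k+\mathbb Cg_{k+1}.
\end{equation}

Expand each $g_k$ in a basis of $\cX\otimes\cF_Y$, with coefficients in $\mathbb C^N$. These coefficients span a rotation-invariant random subspace of dimension at most $N/20$. Let $E$ be the orthogonal projection onto its complement. By Markov's inequality, $\norm{E\ket1}\ge1/2$ with probability at least $0.9$. On this event define
\[
\Theta=I\otimes\frac{\bra1E}{\bra1E\ket1}.
\]
Then $\norm\Theta\le2$, $\Theta(\phi\otimes\ket1)=\phi$, and $\Theta g_k=0$ for all $k$. Moreover $\Theta(A_*\otimes I)=A_*\Theta$, and likewise for $A_*^\dagger$. By~\eqref{eq:fresh}, $\Theta\mathcal K_{k+1}$ is obtained from $\Theta\mathcal K_k$ by adjoining $A_*x$ or $A_*^\dagger x$ for one $x\in\Theta\mathcal K_k$.

We claim that $\Theta\mathcal K_k\subseteq\cX\otimes W$ for some sequential $W\subseteq\cF_k$ of dimension at most $qk+1$. For $k=0$ take $W=\mathbb C\ket\varnothing$. If $x\in\cX\otimes W$, then $A_*^\dagger x\in\cX\otimes W$. By the assumption on the ranges, $A_*x$ is accommodated by adjoining to $W$ at most $q$ vectors of the form $\sum_aL_ax_a$ with $x_a\in W$. Since $k<Y$, the truncation has no effect, and $L_a^\dagger$ maps such a vector to $x_a\in W$. Adjoining these vectors one at a time, and skipping those already in the span, extends the chain~\eqref{eq:flag}. This proves the claim.

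Finally, $\Theta U^\dagger\hat x\in\Theta\mathcal K_m\subseteq\cX\otimes W$ by~\eqref{eq:fresh}, which gives~\eqref{eq:reduction}.
\end{proof}

\subsection{The L\'evy walk}

Fix $0<\beta\le1/4$, $\lambda\ge1/\beta$, and $\gamma=2^{-l_*}$. The state set $\cQ$ consists of a hub $\circ$ and running states $(l,\pm)$ for $0\le l\le l_*$. The state $j=(l,\pm)$ has rate $\gamma_j=2^{-l}$ and velocity $\sigma_j=\pm1$. Put $\gamma_\circ=1$ and $\sigma_\circ=0$. Define
\[
Z=\lambda+\gamma^{1-2\beta}+\sum_{j\ne\circ}\gamma_j^{1-2\beta},\qquad
p_j=\frac{\gamma_j^{1-2\beta}}Z,\qquad p=\frac{\gamma^{1-2\beta}}Z,\qquad h_j=\gamma_j^\beta .
\]
Summing the geometric series shows that $\lambda\le Z\le3\lambda$. The transition probabilities are
\[
P_{\circ\circ}=\lambda/Z,\qquad P_{\circ j}=p_j,\qquad P_{jj}=1-\gamma_j,\qquad P_{j\circ}=\gamma_j\qquad(j\ne\circ).
\]
With the remaining probability $p$, the walk is killed at the hub. Every step out of a state $i$, including a step from $i$ to itself, adds $\sigma_i$ to the position. For a finite path $w$, let $P(w)$ be the product of its transition probabilities and $t(w)$ its displacement. The Green function is
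\[
g_{ij}(t)=\sum_{w:\,i\to j,\ t(w)=t}P(w),
\]
where the empty path is included. An \emph{excursion} is a nonempty path from $\circ$ to $\circ$ with no intermediate visit to $\circ$. Let $\pi(t)$ be the total probability of the excursions with displacement $t$. Then $\pi(t)=\pi(-t)$ and $\sum_t\pi(t)=1-p$. We single out the states $i_0=(l_*,+)$ and $j_0=(l_*,-)$.

\begin{lemma}[Green function bounds]
\label{lem:green}
There are absolute constants $c_0,c_1\in(0,1/2]$ such that, for $\gamma$ below an absolute constant,
\[
\sum_jg_{ij}(t)h_j\le\frac{C\lambda}\beta\,h_i\,\ee^{-c_0\gamma\abs t}\quad(i\in\cQ,\ t\in\mathbb Z),
\qquad\text{and}\qquad g_{i_0j_0}(0)\ge c_1.
\]
\end{lemma}

\begin{proof}
Let $\zeta=\theta+\ii\eta$ with $\abs\theta\le\pi$ and $\abs\eta\le c_0\gamma$. For $j\ne\circ$ put
\[
\rho_j=\frac1{1-(1-\gamma_j)\ee^{\ii\sigma_j\zeta}},\qquad u_j=\gamma_j\ee^{\ii\sigma_j\zeta}\rho_j,\qquad v_j=p_j\rho_j,
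\]
and put $u_\circ=v_\circ=1$. Let $\varphi(\zeta)=\sum_t\pi(t)\ee^{\ii t\zeta}=\lambda/Z+\sum_{j\ne\circ}p_ju_j$. Splitting a path at its first and last visits to the hub gives
\begin{equation}
\label{eq:green-transform}
\sum_tg_{ij}(t)\ee^{\ii t\zeta}=\mathbf 1_{i=j\ne\circ}\,\rho_i+\frac{u_iv_j}{1-\varphi(\zeta)}.
\end{equation}
The series converge absolutely, because we show next that $\varphi(\ii\eta)\le1-p/2$.

By the symmetry of $\pi$,
\[
\Re(1-\varphi(\zeta))=p-\sum_t\pi(t)(\cosh\eta t-1)+\sum_t\pi(t)\cosh(\eta t)(1-\cos\theta t).
\]
The length of a run in state $j$ is geometric with parameter $\gamma_j\ge2\abs\eta$. Hence the first sum is at most $C\eta^2\sum_jp_j\gamma_j^{-2}\le Cp\eta^2/\gamma^2$. We choose $c_0$ so that this is at most $p/2$. The second sum is at least
\[
\sum_{j\ne\circ}p_j\Re(1-u_j(\theta))
=\sum_{j\ne\circ}p_j\frac{(2-\gamma_j)(1-\cos\theta)}{\abs{1-(1-\gamma_j)\ee^{\ii\theta}}^2}
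\ge c\sum_{j\ne\circ}\frac{p_j\theta^2}{(\gamma_j+\abs\theta)^2}.
\]
If $\abs\theta\ge\gamma$, we keep one term with $\gamma_j\le\abs\theta\le4\gamma_j$. If $\abs\theta<\gamma$, we use the remaining $p/2$. In both cases
\[
\abs{1-\varphi(\zeta)}\ge c\abs\theta^{1-2\beta}/Z.
\]

Since $\abs{(1-\gamma_j)\ee^{\ii\sigma_j\zeta}}\le\ee^{-\gamma_j/2}$, we have $\abs{\rho_j}\le C/(\gamma_j+\abs\theta)$. Thus $\abs{u_i}\le C\gamma_i/(\gamma_i+\abs\theta)$ for every $i\in\cQ$. Splitting a geometric sum at $\gamma_j=\abs\theta$ and using $\beta Z\ge1$, we also get
\[
\sum_jh_j\abs{v_j}\le1+\frac CZ\sum_{j\ne\circ}\frac{\gamma_j^{1-\beta}}{\gamma_j+\abs\theta}\le1+\frac{C\abs\theta^{-\beta}}{\beta Z}\le C\abs\theta^{-\beta}.
\]
The first term of~\eqref{eq:green-transform} contributes at most $(1-\gamma_i)^{\abs t}$ to $g_{ii}(t)$. We invert the second term along $\eta=\pm c_0\gamma$ and obtain
\[
\ee^{c_0\gamma\abs t}\sum_jg_{ij}(t)h_j\le h_i+CZ\int_0^\pi\frac{\gamma_i\,\theta^{\beta-1}}{\gamma_i+\theta}\,\dd\theta\le\frac{C\lambda}\beta\,\gamma_i^\beta .
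\]

For the lower bound, take $\eta=0$. Then $\rho_{j_0}=\overline{\rho_{i_0}}$ and $\varphi$ is real and even, so
\[
g_{i_0j_0}(0)=\frac{\gamma p}{2\pi}\int_{-\pi}^\pi\frac{\abs{\rho_{i_0}}^2\cos\theta}{1-\varphi(\theta)}\,\dd\theta .
\]
For $\abs\theta\le\gamma$ we have $\abs{\rho_{i_0}}\ge1/(2\gamma)$ and $1-\varphi\le p+\frac12\theta^2\sum_t\pi(t)t^2\le Cp$. This range contributes at least an absolute constant. The integrand is negative only for $\abs\theta>\pi/2$, where $\abs{\rho_{i_0}}\le1$ and $1-\varphi\ge p$. That range contributes at least $-\gamma/2$.
\end{proof}

\subsection{A noncommutative overhang inequality}

From now on the letters are the transitions $(i,j)$ of the walk. For a path $w$, let $L_w$ be the product of the corresponding $L_{ij}$, with the last transition on the left. In the full space $\cF$ define
\begin{equation}
\label{eq:target}
\psi_t=\sum_{w:\,i_0\to\circ,\ t(w)=t}\sqrt{P(w)}\,L_w\ket\varnothing,\qquad
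f=\sum_{w:\,i_0\to j_0,\ t(w)=0}\sqrt{P(w)}\,L_w\ket\varnothing .
\end{equation}
By Lemma~\ref{lem:green}, $\norm f^2=g_{i_0j_0}(0)\ge c_1$. The next proof follows the pattern of~\cite[Lemmas 5.2 and 5.10]{PPTWZ}, where a quadratic potential changes by the square of the progress made in each move.

\begin{proposition}[Overhang inequality]
\label{prop:overhang}
If $E_W$ is the orthogonal projection onto a sequential subspace $W$ of dimension $d$, then
\[
\norm{E_Wf}^2\le\sqrt{d\gamma p}.
\]
\end{proposition}

\begin{proof}
Define $\Psi:\ell^2(\mathbb Z)\to\cF$ by $\Psi\ket t=\psi_t$, and let $\tau\ket t=\ket{t+1}$. Let $E_k$ be the orthogonal projection onto $W_k$ in~\eqref{eq:flag}. Put
\[
H_k=\Psi^\dagger(I-E_k)\Psi,\qquad \Phi(H)=\sum_t\pi(t)\,\tau^tH\tau^{-t},\qquad \mu_k=H_k-\Phi(H_k).
\]
The $\psi_t$ are mutually orthogonal, so $H_0=\diag(g_{i_0\circ}(t))$. Its trace is the expected number of visits to the hub, which is $1/p$. In particular all the $H_k$ are trace class. The operator $\mu_0$ is diagonal, and its entries are the probabilities $\gamma(1-\gamma)^{t-1}$, $t\ge1$, of first reaching the hub at position $t$. Hence $0\preceq\mu_0\preceq\gamma I$.

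We first prove~\eqref{eq:game}. No excursion is a proper terminal segment of another, so the isometries $L_w$ for distinct excursions $w$ have orthogonal ranges. By~\eqref{eq:flag}, each of them maps $W_{k-1}^\perp$ into $W_k^\perp$. Therefore
\[
\sum_{w\text{ excursion}}L_w(I-E_{k-1})L_w^\dagger\preceq I-E_k.
\]
Removing a final excursion from a path gives $L_w^\dagger\Psi=\sqrt{P(w)}\,\Psi\tau^{-t(w)}$. Multiplying the last inequality by $\Psi^\dagger$ and $\Psi$ thus yields $\Phi(H_{k-1})\preceq H_k$. So the operator $V_k=H_{k-1}-H_k=\Psi^\dagger(E_k-E_{k-1})\Psi$, which has rank at most one, satisfies
\begin{equation}
\label{eq:move}
0\preceq V_k\preceq\mu_{k-1}.
\end{equation}

Since $\pi$ is symmetric with total mass below one, $\Phi$ is a self-adjoint contraction for the Hilbert--Schmidt inner product. Thus $\mathcal E(H)=\tr(H(H-\Phi(H)))$ is a nonnegative quadratic form on Hermitian operators. Expanding it at $H_k=H_{k-1}-V_k$ gives
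\[
\mathcal E(H_{k-1})-\mathcal E(H_k)=2\tr(V_k\mu_{k-1})-\tr(V_k^2)+\tr(V_k\Phi(V_k))\ge\tr(V_k^2)=(\tr V_k)^2.
\]
The inequality uses~\eqref{eq:move} and $\Phi(V_k)\succeq0$. The last equality uses the rank. Now $\mathcal E(H_0)=\tr(H_0\mu_0)\le\gamma/p$. Summing over $k$ and applying the Cauchy--Schwarz inequality, we find
\begin{equation}
\label{eq:captured}
\sum_t\norm{E_W\psi_t}^2=\sum_{k=1}^d\tr V_k\le\sqrt{d\gamma/p}.
\end{equation}

It remains to pass to $f$. A path in $f$ leaves the hub for the last time at some position $t\ge0$ and then makes $t$ steps in state $j_0$. So
\[
f=\sum_{t\ge0}\sqrt{p(1-\gamma)^t}\,J_t\psi_t,\qquad J_t=L_{j_0j_0}^{\,t}L_{\circ j_0}.
\]
The $J_t$ are isometries with orthogonal ranges, and they map $W^\perp$ into itself. Hence $E_WJ_t=E_WJ_tE_W$, and $\norm{E_Wf}^2\le p\sum_t\norm{E_W\psi_t}^2$. Combine this with~\eqref{eq:captured}.
\end{proof}

\subsection{From the walk to a matrix}

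On $\mathbb C^{\cQ}\otimes\cF_Y$, define the Laurent polynomial
\[
K(z)=\sum_{i,j}z^{-\sigma_i}\sqrt{P_{ij}h_j/h_i}\;\ket j\!\bra i\otimes L_{ij}.
\]
It is nilpotent for every $z\neq0$, because it increases word length. On the unit circle,
\[
\norm{K(z)}^2\le\max_i\sum_jP_{ij}h_j/h_i\le2.
\]
Write $(I-K(z))^{-1}=\sum_tG_tz^{-t}$, a finite sum. The $(j,i)$ block of $G_t$ is
\begin{equation}
\label{eq:path-sum}
\sqrt{h_j/h_i}\sum_{w:\,i\to j,\ t(w)=t}\sqrt{P(w)}\,L_w .
\end{equation}
Since $h_{i_0}=h_{j_0}$, the $(j_0,i_0)$ block of $G_0$ maps $\ket\varnothing$ to $f_Y$, the projection of $f$ onto $\cF_Y$.

\begin{lemma}[Operator norm bound]
\label{lem:norm}
For all $Y$ and $t$, $\norm{G_t}\le C\lambda\beta^{-1}\ee^{-c_0\gamma\abs t/2}$.
\end{lemma}

\begin{proof}
Fix a vector $\xi=(\xi_j)_{j\in\cQ}$, and let $x(t)=G_t\xi$. Its components satisfy
\[
x_j(t)-\mathbf 1_{t=0}\,\xi_j=\sum_i\sqrt{P_{ij}h_j/h_i}\;L_{ij}\,x_i(t-\sigma_i).
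\]
The terms on the right are orthogonal. Taking squared norms, we see that $e_j(t)=\norm{x_j(t)}^2/h_j$ obeys
\[
e_j(t)\le\mathbf 1_{t=0}\,\frac{2\norm{\xi_j}\norm{x_j(0)}}{h_j}+\sum_iP_{ij}\,e_i(t-\sigma_i).
\]
We iterate this inequality. The remainder tends to zero, because $e$ has finite support and the walk is killed almost surely. Thus $e_j(t)\le2\sum_ig_{ij}(t)\norm{\xi_i}\norm{x_i(0)}/h_i$. Multiply by $h_j$, sum over $j$, and use Lemma~\ref{lem:green} to get
\[
\norm{x(t)}^2\le C\lambda\beta^{-1}\ee^{-c_0\gamma\abs t}\norm\xi\norm{x(0)}.
\]
The case $t=0$ gives $\norm{x(0)}\le C\lambda\beta^{-1}\norm\xi$. Substituting this back proves the lemma.
\end{proof}

We now realize such an inverse inside the resolvent of a matrix of bounded norm. The case $r>1$ of the next lemma will be used for the half-plane.

\begin{lemma}[Linearization]
\label{lem:linearization}
Let $F(z)=\sum_{\abs k\le r}F_kz^k$ be nilpotent for all $z\ne0$, with $\norm{F(z)}\le\sqrt2$ on the unit circle. Suppose that $(I-F(z))^{-1}=\sum_t\Gamma_tz^{-t}$ with $\norm{\Gamma_t}\le M_0\ee^{-\delta\abs t}$, where $M_0\ge1$ and $\delta\le1/(4r)$. For every $0<\varepsilon'\le1$ there is a matrix
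\[
A_*=D\otimes I+\sum_kuv_k^\dagger\otimes F_k\in\cD(Cr^2M_0,\delta),\qquad\norm u=\sqrt2,
\]
whose projector $\Pi_*$ satisfies $\norm{(e_1^\dagger\otimes I)\Pi_*(u\otimes I)-\Gamma_0}\le\varepsilon'$ for some unit vector $e_1$. If $F(-1)=0$, then $(A_*+I)^{-1}$ has norm at most $9r^2$ and has the form $D'\otimes I+\sum_ku'v_k'^\dagger\otimes F_k$.
\end{lemma}

\begin{proof}
Let $\varrho=1+1/r$, and let $n_0>r$ be a large even integer. Take an orthonormal basis consisting of $e_1,\dots,e_r$ and $e'_k$ for $k\in\mathbb Z/n_0\mathbb Z$. Define
\[
De_k=e_{k+1}\quad(e_{r+1}=0),\qquad De'_{k+1}=\varrho e'_k,\qquad u=e_1+e'_0,
\]
and
\[
v_{-k}=e_k\quad(1\le k\le r),\qquad v_k=-(1-\varrho^{-n_0})\varrho^{k+1}e'_{k+1}\quad(0\le k\le r).
\]
Write $\mathcal U=u\otimes I$ and $\mathcal V=\sum_kv_k^\dagger\otimes F_k$. The $v_k$ are orthogonal with norms at most $4$, and $\sum_kF_kF_k^\dagger\preceq2I$ by Parseval's identity. So $\norm{\mathcal V}\le4\sqrt2$ and $\norm{A_*}\le2+8=10$.

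Let $R(z)=(z-D)^{-1}\otimes I$. For $0<\abs z<\varrho$,
\[
(z-D)^{-1}u=\sum_{k=1}^rz^{-k}e_k-\sum_{k\ge0}z^k\varrho^{-k-1}e'_{k+1}.
\]
Consequently
\[
\widetilde F(z):=\mathcal VR(z)\mathcal U=\sum_{k<0}F_kz^k+\frac{1-\varrho^{-n_0}}{1-(z/\varrho)^{n_0}}\sum_{k\ge0}F_kz^k.
\]
As $n_0\to\infty$, this converges to $F$ uniformly on the annulus $\ee^{-\delta}\le\abs z\le\ee^\delta$, where $I-F$ is invertible. For large $n_0$, therefore, $I-\widetilde F$ is invertible there too. By Cauchy's estimate, the coefficients of its inverse differ from $\Gamma_t$ by at most $\varepsilon'\ee^{-\delta\abs t}$. The Woodbury identity gives
\begin{equation}
\label{eq:woodbury}
(z-A_*)^{-1}=R+R\,\mathcal U(I-\widetilde F)^{-1}\mathcal VR.
\end{equation}
The Laurent coefficients $R_k$ of $R$ satisfy $\sum_k\norm{R_k}\ee^{\delta\abs k}\le Cr$, since $\log\varrho\ge1/(2r)\ge2\delta$. Multiplying the series in~\eqref{eq:woodbury} shows that $A_*\in\cD(Cr^2M_0,\delta)$.

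Equation~\eqref{eq:woodbury} also gives $(e_1^\dagger\otimes I)\,z(z-A_*)^{-1}\mathcal U=(I-\widetilde F)^{-1}$. Comparing constant coefficients with~\eqref{eq:laurent} proves the statement about $\Pi_*$. Finally, $\widetilde F(-1)=F(-1)$ because $n_0$ is even, and $\norm{R(-1)}\le r$. The last assertion is thus~\eqref{eq:woodbury} at $z=-1$.
\end{proof}

\begin{theorem}[Classical complexity of oblique eigenprojection]
\label{thm:classical}
There are absolute constants $C_*,c,\delta_0>0$ and $0<\varepsilon_0<1/2$ with the following property. Let $0<\beta\le1/4$, $M\ge C_*/\beta^2$, and $\delta\le\delta_0$. Suppose that, for every $A\in\cD(M,\delta)$ and every unit vector $b$ with $\norm{\Pi b}\ge2\varepsilon_0$, a classical algorithm outputs $\hat x$ with $\dist(\Pi b,\mathbb C\hat x)\le\varepsilon_0$ with probability at least $1/2$. Then it uses at least
\begin{equation}
\label{eq:mstar}
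m_*=\frac{c\,\beta M}{\delta^{2-2\beta}\log(1/\delta)}
\end{equation}
queries. In particular, for $M\ge C_*\log^2(1/\delta)$, the complexity of computing $\Pi b$ to error $\varepsilon_0$ lies between $\Omega(M\delta^{-2}/\log^2(1/\delta))$ and $O(M\delta^{-2}\log^2(M/\delta))$.
\end{theorem}

\begin{proof}
Choose the power of two $\gamma$ with $2\delta/c_0\le\gamma<4\delta/c_0$, and put $\lambda=\beta M/C_*\ge1/\beta$. Apply Lemma~\ref{lem:linearization} to $F=K$ with $r=1$, using Lemma~\ref{lem:norm}. If $C_*$ is large enough, the resulting $A_*$ lies in $\cD(M,\delta)$. It has the form~\eqref{eq:affine}, and all the $D_a$ have range in $u\otimes\mathbb C^{\cQ}$. So $q=\abs\cQ=O(\log(1/\delta))$. Let $b_*=u\otimes\ket{i_0}\otimes\ket\varnothing/\sqrt2$. By taking $Y\ge1/(\gamma p)$ large and $\varepsilon'$ small, we ensure that
\begin{equation}
\label{eq:contains-f}
\norm{\sqrt2\,(e_1^\dagger\otimes\bra{j_0}\otimes I)\Pi_*b_*-f}\le\sqrt{c_1/8}.
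\end{equation}

Suppose the algorithm uses $m$ queries with $qm+1\le c_1^2/(4\gamma p)$. By Proposition~\ref{prop:overhang}, every sequential $W$ of dimension at most $qm+1$ has $\dist(f,W)^2\ge c_1-c_1/2$. Then~\eqref{eq:contains-f} gives
\[
\dist(\Pi_*b_*,\cX\otimes W)\ge\sqrt{c_1}/4.
\]
Set $\varepsilon_0=\sqrt{c_1}/10$, and run the algorithm on the random instance of Lemma~\ref{lem:reduction}. This instance is admissible, and $\Pi b=U(\Pi_*b_*\otimes\ket1)$. With probability at least $0.9$ we have $\dist(\Pi b,\mathbb C\hat x)\ge\sqrt{c_1}/8>\varepsilon_0$, a contradiction.

Since $1/(\gamma p)=Z\gamma^{2\beta-2}\ge\lambda\gamma^{2\beta-2}$, this proves~\eqref{eq:mstar}. For the last statement, take $\beta=1/\log(1/\delta)$ and use Proposition~\ref{prop:upper}.
\end{proof}

The theorem asks only for the direction of $\Pi b$. On the same inputs, Proposition~\ref{prop:upper} and $O(M)$ rounds of amplitude amplification prepare the state $\Pi b/\norm{\Pi b}$ from a preparation of $b$ with $\widetilde O(M^2/\delta)$ queries.

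%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the query--space tradeoff}
\label{app:space}

This appendix establishes the claims of Section~\ref{sec:space}. We begin with the error bound for the product formula.

\begin{lemma}[Dyadic product formula]
\label{lem:product}
For $k=1,2,4,\dots,2^d$ and $0\le r<k$, let $H_{k,r}$ be Hermitian matrices with $\norm{\sum_rH_{k,r}^2}\le\Lambda^2$. Suppose that $H_{k,r}=H_{2k,r}+H_{2k,r+k}$ for $k<2^d$. Define
\[
U_{2^d,r}=\exp(\ii\eta H_{2^d,r}),\qquad U_{k,r}=U_{2k,r}U_{2k,r+k}\quad(k<2^d).
\]
If $0<4(d+1)\eta\Lambda\le1$, then $\norm{U_{1,0}-I-\ii\eta H_{1,0}}\le4(d+1)\eta^2\Lambda^2$.
\end{lemma}

\begin{proof}
We use the inequality $\norm{\sum_rB_rB'_r}\le\norm{\sum_rB_rB_r^\dagger}^{1/2}\norm{\sum_rB_r'^\dagger B'_r}^{1/2}$, whose two factors are the norms of a block row and a block column. Put $\Delta_{k,r}=U_{k,r}-I$ and $\Xi_{k,r}=\Delta_{k,r}-\ii\eta H_{k,r}$. Let $e_k$ be the maximum of $\norm{\sum_r\pm\Xi_{k,r}}$ over all choices of signs.

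For $k=2^d$ we can write $\Xi_{k,r}=\eta^2H_{k,r}B_rH_{k,r}$ with $\norm{B_r}\le1/2$. Hence $e_{2^d}\le\eta^2\Lambda^2/2$.

Averaging over independent random signs shows that the block row and the block column formed by $(\Xi_{k,r})_r$ both have norm at most $e_k$. Those formed by $(\Delta_{k,r})_r$ therefore have norm at most $\eta\Lambda+e_k$. The identity
\[
\Xi_{k,r}=\Xi_{2k,r}+\Xi_{2k,r+k}+\Delta_{2k,r}\Delta_{2k,r+k}
\]
now gives $e_k\le e_{2k}+(\eta\Lambda+e_{2k})^2$. As long as $e_{2k}\le\eta\Lambda$, each level adds at most $4\eta^2\Lambda^2$. The hypothesis on $\eta$ keeps this condition true through all $d$ levels.
\end{proof}

\begin{theorem}[Query--space tradeoff]
\label{thm:tradeoff}
Consider quantum algorithms that block encode $\Pi$ for all $A\in\cD(M,\delta)$ with $T$ queries, workspace $s$, normalization factor $\alpha_\Pi$, and accuracy $\varepsilon$.
\begin{enumerate}
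\item If $\beta$, $M$, and $\delta$ are as in Theorem~\ref{thm:classical} and $\varepsilon\le\varepsilon_0/2$, then
\[
2^s\,T\log(2T\alpha_\Pi)=\Omega(m_*)\qquad\text{and}\qquad T=\Omega\bigl(1/(\alpha_\Pi\delta)\bigr).
\]
\item There is an absolute constant $s_0$ such that, for all $s\ge s_0$ and $0<\varepsilon\le1/2$, one can achieve
\[
\alpha_\Pi=O\!\left(\frac{M^2}\varepsilon\log\frac M{\delta\varepsilon}\right),\qquad
T=M\left(\frac1\delta+\frac1{2^s\delta^2}\right)\polylog\frac M{\delta\varepsilon}.
\]
\end{enumerate}
In particular, let $\varepsilon\le\varepsilon_0/2$ be constant and $C_*\log^2(1/\delta)\le M\le\polylog(1/\delta)$. Let $\alpha_\Pi\le\polylog(1/\delta)$ be at least the value in part 2. Then the optimal $T$ is $\widetilde\Theta(\delta^{-1}+2^{-s}\delta^{-2})$ for every $s\ge s_0$.
\end{theorem}

\begin{proof}
For part 1, we may pad $A$ with a zero block so that its dimension is a power of two. Let $\hat A=A/20$, and use the oracle
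\[
O_A=\begin{bmatrix}\hat A&(I-\hat A\hat A^\dagger)^{1/2}\\(I-\hat A^\dagger\hat A)^{1/2}&-\hat A^\dagger\end{bmatrix}.
\]
Since $\|\hat A\|\le1/2$, cutting the Taylor series of the square roots after degree $k$ changes $O_A$ by at most $4^{-k}$. A classical algorithm stores the state of the circuit on input $\ket0\otimes b$ as $2^{s+1}$ vectors. It applies the input-independent gates without queries, and each truncated oracle with $O(2^sk)$ queries. For a suitable $k=O(\log(2T\alpha_\Pi))$, the final state has error at most $(1+4^{-k})^T-1\le\varepsilon_0/(2\alpha_\Pi)$. Multiplying its first component by $\alpha_\Pi$ gives $\Pi b$ to error $\varepsilon_0$. Theorem~\ref{thm:classical} now yields the first bound.

For the second bound, the matrices $\ee^{-\delta}I$ and $\ee^{\delta}I$ lie in $\cD(M,\delta)$ and have projectors $I$ and $0$. Their oracles differ by $O(\delta)$, so the two circuits differ by $O(T\delta)$. This must be at least $(1-2\varepsilon)/\alpha_\Pi$.

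For part 2, choose $n$ as in Proposition~\ref{prop:upper}, so that $\norm{X_{1,0}-\Pi}\le\varepsilon/2$. Let $2^d=\max\{1,n/2^{s-s_0}\}$, and put
\[
H_{k,r}=\begin{bmatrix}0&X_{k,r}\\X_{k,r}^\dagger&0\end{bmatrix},\qquad \eta=\frac\varepsilon{256(d+1)M^2}.
\]
By Lemma~\ref{lem:partial}, Lemma~\ref{lem:product} applies with $\Lambda=4M$. So the top-right block of $U_{1,0}$ is within $\eta\varepsilon/4$ of $\ii\eta X_{1,0}$.

The unitary $U_{1,0}$ is a product of $2^d$ evolutions. Lemma~\ref{lem:partial} block encodes each $H_{2^d,r}/(32M)$, and $32M\eta\le1$. Each evolution can therefore be block encoded to error $\varepsilon'$ with $O(Mn\log^2(Mn/\varepsilon'))$ queries. The workspace is $\log_2(n/2^d)+O(1)$, which is at most $s$ for a suitable $s_0$. A circuit whose top-left block is within $\varepsilon'$ of a unitary returns its ancillas to $\ket0$ up to error $O(\sqrt{\varepsilon'})$. We may thus use the same ancillas for all the evolutions, with total error $O(2^d\sqrt{\varepsilon'})$. Choose $\varepsilon'$ so that this is at most $\eta\varepsilon/4$.

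After a bit flip and a phase, the circuit block encodes $\Pi$ with $\alpha_\Pi=1/\eta$ and accuracy $\varepsilon$. It makes $2^dMn\polylog(M/(\delta\varepsilon))$ queries, as claimed. A larger normalization factor costs one more qubit, which we include in $s_0$. The final statement follows from both parts with $\beta=1/\log(1/\delta)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs for the applications}
\label{app:applications}

We now prove the results announced in Section~\ref{sec:applications}. Classical algorithms are required to succeed with probability at least $1/2$.

\subsection{Matrix sign function}

\begin{theorem}[Sign function]
\label{thm:sign}
There is an absolute constant $C'$ such that the following holds for sufficiently small $\delta$ and $M=\log^{C'}(1/\delta)$. On $\mathcal C(M,\delta)$, computing $\sign(B)b$ to error $\varepsilon_0$ takes $\widetilde\Theta(\delta^{-2})$ classical queries. A quantum algorithm block encodes $\sign(B)$ with this accuracy and normalization factor $O(M)$ using $\widetilde O(\delta^{-1})$ queries.
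\end{theorem}

\begin{proof}
If $B\in\mathcal C(M,\delta)$, then $\ee^B\in\cD(M,\delta)$, with projector $\Pi_-$. Replacing $\ee^B$ by a Taylor polynomial of degree $O(\log(M/\delta))$ changes each resolvent in~\eqref{eq:trapezoid} by an arbitrarily small constant. The upper bounds then follow as in Proposition~\ref{prop:upper}.

For the lower bound, write $\ell=\log(1/\delta)$. Take $\beta=1/\ell$, $\lambda=\ell$, and $\gamma$ as in the proof of Theorem~\ref{thm:classical}. Then $p\ge\gamma^2$ for small $\delta$. Put $Y=\gamma^{-4}\ge1/(\gamma p)$. From any state the walk is killed within two steps with probability at least $\gamma p\ge\gamma^3$. Hence
\[
\norm{f-f_Y}^2\le\sum_{y>Y}(1-\gamma^3)^{\lfloor y/2\rfloor}=o(1)\qquad(\delta\to0).
\]
Let $\nu=\lceil\ell^6\rceil$, and define
\[
\chi(z)=1-\Bigl(\frac{2-z-z^{-1}}4\Bigr)^{\nu},\qquad F(z)=\chi(z)K(z).
\]
Thus $\chi(\ee^{\ii\zeta})=1-\sin^{2\nu}(\zeta/2)$. We have $F(-1)=0$, and $\norm{F}\le\sqrt2$ on the circle. Write $\chi(z)^y=\sum_tc_y(t)z^{-t}$ and $(I-F)^{-1}=\sum_{y=0}^Y\chi^yK^y=\sum_t\Gamma_tz^{-t}$.

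We first bound $\Gamma_t$. Let $\abs{\Im\zeta}\le1/(4\nu)$ and $x=\sin(\zeta/2)$. If $\abs x<1/2$, then $\abs{1-x^{2\nu}}\le1+4^{-\nu}$. If $\abs x\ge1/2$, the bounds $\abs{\Im x}\le\sinh(1/(8\nu))$ and $\abs x\le\cosh(1/(8\nu))$ give $\abs{\arg x^{2\nu}}\le\pi/4$ and $\abs x^{2\nu}\le\sqrt2$, so $\abs{1-x^{2\nu}}\le1$. Since $Y\le4^\nu$, Cauchy's estimate yields
\[
\abs{c_y(t)}\le3\,\ee^{-\abs t/(4\nu)}\qquad(0\le y\le Y).
\]
All Laurent coefficients of $K^y$ have nonnegative entries in the word basis. So the entries of $\Gamma_t$ are bounded in modulus by those of $3\sum_{t'}\ee^{-\abs{t'}/(4\nu)}G_{t-t'}$. Such an entrywise bound implies the same bound on operator norms. As $\delta\le1/(8\nu)$, Lemma~\ref{lem:norm} gives $\norm{\Gamma_t}\le C\nu\ell^2\ee^{-\delta\abs t}$.

Next we show that the filter hardly changes the target. Let $f_\chi$ be the image of $\ket\varnothing$ under the $(j_0,i_0)$ block of $\Gamma_0$. A path $w$ of length $y\le Y$ has amplitude $\sqrt{P(w)}\,c_y(-t(w))$ in $f_\chi$. Therefore
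\[
\norm{f_\chi-f_Y}^2\le\sum_tg_{i_0j_0}(t)\max_{y\le Y}\abs{c_y(-t)-\mathbf 1_{t=0}}^2.
\]
The function $1-\chi^y$ has total variation at most $2$ on the circle. At $z=-\ee^{\ii\theta}$ with $\abs\theta\le\pi$, it lies between $0$ and $\min\{1,Y\ee^{-\nu\theta^2/4}\}$. Its Fourier coefficients are thus at most $\min\{C\sqrt{\ell/\nu},1/\abs t\}$ in modulus. Lemma~\ref{lem:green} gives $g_{i_0j_0}(t)\le C\ell^2$. So $\norm{f_\chi-f_Y}^2\le C\ell^2\sqrt{\ell/\nu}=o(1)$.

Apply Lemma~\ref{lem:linearization} to $F$ with $r=\nu+1$. We get $A_*\in\cD(\ell^{O(1)},\delta)$ satisfying~\eqref{eq:contains-f}. Define
\[
B_*=\frac{(A_*-I)(A_*+I)^{-1}}{20r^2}=\frac{I-2(A_*+I)^{-1}}{20r^2}.
\]
By that lemma, $\norm{B_*}\le1$, and $B_*$ has the form~\eqref{eq:affine} with $q=\abs\cQ$. Also $\sign(B_*)=I-2\Pi_*$. On the disk $\abs z\le\ee^{-\delta/2}$ we have $\Re\frac{z-1}{z+1}\le-\tanh(\delta/4)$. Apply Lemma~\ref{lem:spectral} to $g(z)=\exp\bigl(\frac{t}{20r^2}\frac{z-1}{z+1}\bigr)$, once for the inner part of $A_*$ and once for the inverse of its outer part. This shows that $B_*\in\mathcal C(\ell^{O(1)},c\delta/\ell^{12})$.

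The argument following~\eqref{eq:contains-f} now applies with $B_*$ as the queried matrix. It shows that $\Omega(1/(q\gamma p))=\Omega(\delta^{-2})$ queries are needed. To obtain a prescribed gap $\delta'$, run this construction with $\delta=\delta'\log^{13}(1/\delta')$.
\end{proof}

\subsection{Continuous-time algebraic Riccati equation}

\begin{corollary}[Riccati equation]
\label{cor:riccati}
Let $M$ and $\delta$ be as in Theorem~\ref{thm:sign}. Consider equations $XQX-XP-P^\dagger X-R=0$ with Hermitian, possibly indefinite, $Q$ and $R$, such that
\[
J=\begin{bmatrix}P&-Q\\-R&-P^\dagger\end{bmatrix}\in\mathcal C(M,\delta)
\]
and the stabilizing solution exists with $\norm X\le2M$. Computing $Xb$ to error $\varepsilon_0$ requires $\widetilde\Omega(\delta^{-2})$ classical queries to $J$. A quantum algorithm block encodes $X$ with this accuracy and a polylogarithmic normalization factor using $\widetilde O(\delta^{-1})$ queries.
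\end{corollary}

\begin{proof}
Given $B\in\mathcal C(M,\delta)$, take $P=0$ and
\[
Q=\begin{bmatrix}0&B\\B^\dagger&0\end{bmatrix},\qquad
R=\begin{bmatrix}0&B^\dagger\\B&0\end{bmatrix},\qquad
X=\begin{bmatrix}0&\sign(B)^\dagger\\\sign(B)&0\end{bmatrix}.
\]
Then $XQX=R$. The matrix $P-QX$ is the direct sum of $-B\sign(B)$ and its adjoint, so it is stable, and $X$ is the stabilizing solution. We have $\norm X\le2M$. The matrix $J$ is unitarily equivalent to $B\oplus(-B)\oplus B^\dagger\oplus(-B^\dagger)$, so it lies in $\mathcal C(M,\delta)$. One query to $J$ costs four queries to $B$, and the lower bound follows from Theorem~\ref{thm:sign}.

For the upper bound, Theorem~\ref{thm:sign} block encodes the right-half-plane projector $[\Pi_1\ \ \Pi_2]$ of $J$, and its proof gives any inverse-polynomial accuracy at polylogarithmic extra cost. By~\cite{RZL} and~\cite[Appendix D.2]{DS}, $X=-\Pi_2^+\Pi_1$, and the nonzero singular values of $\Pi_2$ are at least $(1+\norm X^2)^{-1/2}$. The pseudoinversion thus adds only polylogarithmic factors.
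\end{proof}

\subsection{Shifted linear systems}

\begin{corollary}[Shifted systems]
\label{cor:shifts}
Let $\kappa$ be sufficiently large and $1\le k\le\kappa$. Suppose a classical algorithm is given a unit vector $b$ and $k$ shifts $z_j$, with every $z_jI-A$ of condition number at most $\kappa$. If it returns vectors with $\norm{(z_jI-A)x_j-b}\le\kappa^{-2}$ for all $j$, then it uses at least $k\kappa/\polylog\kappa$ queries.
\end{corollary}

\begin{proof}
Take $\delta=44C_*\log^2\kappa/\kappa$ and $M=C_*\log^2(1/\delta)$. For $A\in\cD(M,\delta)$ and $\abs z=1$, we have $\norm{zI-A}\le11$ and $\norm{(zI-A)^{-1}}\le4M/\delta\le\kappa/11$. Let $n\in[\kappa,2\kappa)$ be a power of two, and cover the $n$th roots of unity by $\lceil n/k\rceil$ groups of $k$ shifts.

Suppose the algorithm uses $m$ queries. Run it $O(\log n)$ times on each group, and check the residuals after each run with $k$ further queries. With probability at least $1/2$ this solves all $n$ systems. By Lemma~\ref{lem:partial}, $\frac1n\sum_jz_jx_j$ is then within $\varepsilon_0$ of $\Pi b$. Theorem~\ref{thm:classical} gives $(n/k)(m+k)\log n=\Omega(\delta^{-2})$, and hence $m=\Omega(k\kappa/\log^5\kappa)$.
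\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{CEMMU} C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, and J.~Urschel, \emph{A new angle on matrix-vector complexity}, arXiv:2611.31955 (2026).

\bibitem{Chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan, \emph{Query lower bounds for log-concave sampling}, J. ACM \textbf{71} (2024).

\bibitem{DS} A.~M. Dalzell and Y.~Su, \emph{Quantum oblique eigenprojection}, arXiv:2609.40254 (2026).

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842 (2026).

\bibitem{FR} \emph{Free-reflection quantum signal processing}, arXiv:2612.21570 (2026).

\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe, \emph{Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics}, Proc. STOC (2019), 193--204.

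\bibitem{Jeg} B.~Jegerlehner, \emph{Krylov space solvers for shifted linear systems}, arXiv:hep-lat/9612014 (1996).

\bibitem{KS} C.~Kang and Y.~Su, \emph{Quantum matrix arithmetics with Hamiltonian evolution}, preprint (2025).

\bibitem{LT} L.~Lin and Y.~Tong, \emph{Near-optimal ground state preparation}, Quantum \textbf{4} (2020), 372.

\bibitem{Nisan} N.~Nisan, \emph{Lower bounds for non-commutative computation}, Proc. STOC (1991), 410--418.

\bibitem{PPTWZ} M.~Paterson, Y.~Peres, M.~Thorup, P.~Winkler, and U.~Zwick, \emph{Maximum overhang}, Amer. Math. Monthly \textbf{116} (2009), 763--787. Lemma numbers refer to arXiv:0707.0093.

\bibitem{Peller} V.~V. Peller, \emph{Estimates of functions of power bounded operators on Hilbert spaces}, J. Operator Theory \textbf{7} (1982), 341--372.

\bibitem{RZL} P.~Rodenas-Ruiz, A.~Zhao, and J.~Lee, \emph{Quantum solvers for nonlinear matrix equations in quantum chemistry}, arXiv:2605.16189 (2026).

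\bibitem{SS} T.~Sakurai and H.~Sugiura, \emph{A projection method for generalized eigenvalue problems using numerical integration}, J. Comput. Appl. Math. \textbf{159} (2003), 119--128.

\bibitem{VG} F.~Vasconcelos and A.~Gily\'en, \emph{Methods for reducing ancilla overhead in block encodings}, preprint (2025).

\bibitem{ZDK} V.~Zaburdaev, S.~Denisov, and J.~Klafter, \emph{L\'evy walks}, Rev. Mod. Phys. \textbf{87} (2015), 483--530.

\bibitem{ZS} Y.~Zhang and C.~Shao, \emph{Quantum space-depth tradeoffs for coherent block encodings}, arXiv:2607.01843 (2026).

\end{thebibliography}

\end{document}
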